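# A Learning-Curve Characterization of Efficient Interaction-Grounded Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Interaction-Grounded Learning (IGL)*, an agent never observes its reward and must infer it from feedback. Existing guarantees assume that a joint optimization involving the reward decoder is solved exactly, whereas implementations take gradient steps. We determine how much data such methods need in the statistical query model, the standard abstraction of learning from approximate gradients. For every reward class and every feedback class with known marginals, the required sample size is an explicit function of two *supervised learning curves*: one for predicting the reward from the context and action, and one for predicting it from the feedback. The upper and lower bounds match up to a polynomial change in the number of queries and a factor that is an absolute constant in classification tasks. The optimum is attained by alternating two supervised learners, so no joint objective does essentially better. We also prove that the same formula gives a lower bound for low-degree polynomials of the actual samples. Depending on the curves, hiding the reward can be free, can square the sample size, or can let training start and then stall.

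## 1 Introduction

A brain-computer interface or a recommender system is rarely told whether it acted well. It sees a reaction, and it has to learn what the reaction means while it learns how to act. Xie et al. (2021) formalized this as *Interaction-Grounded Learning (IGL)*. The agent sees a context $X$ and takes an action $A$. A binary reward $R$ is generated and hidden, and a feedback variable $Y$ is revealed. Learning rests on the following assumption.

**Assumption 1.1 (Full conditional independence).** Given $R$, the feedback $Y$ is independent of $(X,A)$.

Statistically, the hidden reward is cheap. Exact maximization over pairs of a policy and a reward decoder needs a sample size governed by the *sum* of their complexities (Xie et al., 2021). That maximization is nonconvex, however, even when each half is easy. Hu, Farnia and Leung (2024) train an information-based objective by gradient steps and report large variation between runs, which they tentatively attribute to joint training and initialization. They leave open both this phenomenon and a sample complexity theory that accounts for gradient-based optimization.

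In this paper, we give such a theory in the statistical query (SQ) model. Let $m_{\mathcal F}(n)$ be the largest squared correlation with $R$ that an efficient learner can guarantee from $(X,A)$ at sample size $n$ *when rewards are observed*. Let $m_{\mathcal G}(n)$ be the same quantity for $Y$. We show that the number of reward-free interactions needed to replace $N$ rewarded ones is

$$
\Gamma(N)=\sup_{1\le n_1\le N}\ \sup_{n_2\ge1}\ \min\left\{\frac{n_1}{m_{\mathcal G}(n_2)},\ \frac{n_2}{m_{\mathcal F}(n_1)},\ n_1n_2\right\}. \tag{1}
$$

Intuitively, a decoder of squared correlation $m$ makes $n$ interactions worth $nm$ rewarded ones, and a reward predictor does the same for the decoder. Alternating training therefore follows $n_1\leftarrow n\,m_{\mathcal G}(n_2)$ and $n_2\leftarrow n\,m_{\mathcal F}(n_1)$. It cannot pass a point $(n_1,n_2)$ at which both ratios in (1) exceed $n$. The third term is the cost of passing that point by testing guesses. Our main finding is that such a point stops *every* efficient SQ learner, whatever its objective, architecture or initialization. The contributions are as follows.

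1. We prove that (1) is a lower bound for every reward class and every feedback class.
2. We match it with a black-box reduction to supervised learning that needs no initial decoder.
3. We prove that the minimum in (1) also limits low-degree polynomial estimators, which see the samples themselves.
4. We solve a family of tasks with noisy feedback, for which a polynomial-time algorithm and both lower bounds agree up to logarithmic factors.

## 2 Related Work

**Interaction-Grounded Learning.** After Xie et al. (2021), the model was extended to feedback that depends on the action (Xie et al., 2022) or on the context (Zhang et al., 2024), and to Markov decision processes (Zhang et al., 2026). The bandit guarantees in this line use an exact optimizer over pairs of models. Hu et al. (2024) bound the error in the value of their objective, also for an exact optimizer.

**Co-training.** The variables $(X,A)$ and $Y$ are two conditionally independent views of $R$. Blum and Mitchell (1998) observed that a weak predictor on one view supplies noisy labels for the other, and our algorithm builds on this. Balcan and Blum (2010) and Blum and Mansour (2017) dispense with the weak predictor for linear separators. These are polynomial upper bounds, and they do not identify the optimal sample size.

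**Rank-One Estimation.** Recursions between two curves appear in turbo decoding (ten Brink, 2001) and in message passing for rank-one matrices (Rangan and Fletcher, 2012; Berthier et al., 2020). Message passing is known to be optimal among first-order methods or constant-degree polynomials for Gaussian noise and priors with independent coordinates (Celentano et al., 2020; Montanari and Wein, 2022). Computational barriers are known for sparse canonical correlation (Gao et al., 2017; Laha and Mukherjee, 2021), and Dudeja and Hsu (2021) determine the SQ complexity of tensor PCA. Xu et al. (2025) give an upper bound for sparse PCA that depends on the signal's energy profile, much as our Section 6 does. Each of these results concerns a specific signal structure. Ours allows arbitrary classes.

**Statistical Queries and Low-Degree Polynomials.** The SQ model is due to Kearns (1998), and its variance-scaled form to Feldman et al. (2017). Abbe et al. (2021) relate it to gradient descent. We obtain candidate features by answering queries with zero, as in Blum et al. (1994). Lemma 4.2 adapts the characterizations of Feldman (2012, 2017), using projected gradient steps (Zinkevich, 2003) to control the norm of the reference point. Section 5 starts from the cumulant method of Schramm and Wein (2022).

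## 3 Preliminaries

### 3.1 Interaction-Grounded Learning (IGL)

Contexts are drawn from $d_0$, and there are $K$ actions. The reward is $R\sim\mathrm{Bernoulli}(\mu(X,A))$, and the feedback is $Y\sim P_R$. We write $V(\pi)$ for the expected reward of a policy and $V^*$ for its maximum. A policy is *$\varepsilon$-optimal* if $V(\pi)\ge V^*-\varepsilon$. Data are collected by the uniform policy, under which $Z=(X,A)$ has law $\omega$.

Fix $p\in(0,1)$ and a law $\nu$. A *reward class* is a finite set of functions $\mu$ with $\mathbb E_\omega\mu=p$. A *feedback class* is a finite set of pairs $(P_0,P_1)$ with $(1-p)P_0+pP_1=\nu$. An environment combines any member of one with any member of the other. No bound depends on the sizes of the classes.

The learner knows $\omega,\nu,p$ and both classes. Thus everything that could be learned from unpaired contexts or feedback is given for free, and only the link between them is unknown.

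**Assumption 3.1 (Symmetry breaking).** There is $\eta>0$ such that $V^*\ge2p+\eta$ for every $\mu$ in the class.

This is implied by Assumption 2 of Xie et al. (2021) for the uniform baseline, and it places no limit on the feedback noise. Set

$$\kappa=\min_\mu\frac{(V^*-p)^2}{4Kp}\ \ge\ \frac\eta K .$$

In classification with $K\ge3$ labels we have $p=1/K$ and $V^*=1$. Then $\eta=1/3$ works and $\kappa\ge1/9$.

### 3.2 The Rank-One Form

Let $\rho(r)=(r-p)/\sqrt{p(1-p)}$, and define

$$f(z)=\mathbb E[\rho(R)\mid Z=z]\in L^2(\omega),\qquad g(y)=\mathbb E[\rho(R)\mid Y=y]\in L^2(\nu).$$

We identify the two classes with the sets $\mathcal F$ and $\mathcal G$ of these functions. Their squared norms are the $\chi^2$-informations $I_{\chi^2}(Z;R)$ and $I_{\chi^2}(Y;R)$, and are at most $1$.

Given $R=r$, the densities of $Z$ and $Y$ are $1+\rho(r)f$ and $1+\rho(r)g$. Averaging their product over $R$ shows that $(Z,Y)$ has density $1+f\otimes g$ with respect to $\omega\otimes\nu$. This density is at most $1/p$, because $p<1/2$ and $P_r\le\nu/\mathbb P(R=r)$.

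For a policy $\pi$, put $h_\pi(x,a)=\sqrt{p(1-p)}\,(K\pi(a|x)-1)$. Then

$$V(\pi)-p=\langle h_\pi,f\rangle,\qquad \|h_\pi\|^2\le Kp. \tag{2}$$

In particular, $\kappa\le1/4$.

### 3.3 Statistical Queries and Learning Curves

An *$n$-oracle* for a vector $h$ answers each query $\phi$ with a number within $\|\phi\|/\sqrt n$ of $\langle\phi,h\rangle$. It may choose its errors adaptively and at random. A *$q$-query learner* is a randomized procedure that makes at most $q$ queries and then gives an output, whatever answers it receives. Its guarantee must hold in every environment and against every oracle.

An oracle for $f\otimes g$ models IGL, since $\mathbb E\,\phi(Z,Y)$ equals $\langle\phi,f\otimes g\rangle$ plus a known constant. An average over $n/p$ interactions has standard deviation at most $\|\phi\|/\sqrt n$, so $n$ plays the role of the sample size. Likewise, every function of $(z,r)$ has the form $\phi_0(z)+\phi_1(z)\rho(r)$. Hence oracles for $f$ and for $g$ model learning with observed rewards.

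For a decoder that takes only the feedback as input, each term of the objective of Hu et al. (2024) is the expectation of a known function of one interaction. Each coordinate of its gradient is therefore one query.

**Definition 3.2 (Learning curve).** For $\mathcal H\in\{\mathcal F,\mathcal G\}$, let $m^q_{\mathcal H}(n)$ be the supremum of all $m\ge 0$ with the following property. Some $q$-query learner, given an $n$-oracle for any $h\in\mathcal H$, outputs a unit vector $u$ with $\langle u,h\rangle^2\ge m$ with probability at least $2/3$.

The curves are nondecreasing and at most $1$. We write $\Gamma_q(N)$ for (1) evaluated on them, with $1/0=\infty$. Taking $n_1=n_2=N$ gives $\Gamma_q(N)\ge N$. Replacing $n_1$ by $\max\{1,n_1/2\}$ gives $\Gamma_q(2N)\le2\Gamma_q(N)$.

## 4 Learning-Curve-Based IGL

We first state the characterization and the algorithm. Section 4.1 explains the lower bound, and Section 4.2 gives consequences. The proofs are in Appendices A and B.

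**Theorem 4.1 (Sample complexity of efficient IGL).** *Let Assumptions 1.1 and 3.1 hold, and let $q,N,n\ge1$.*

*(a) Suppose a $q$-query learner with an $N$-oracle for $f$ finds an $\varepsilon$-optimal policy with probability $2/3$. Let $\gamma=\sqrt{Kp/N}$, and assume $\varepsilon+\gamma<\eta$. If*

$$n\ge128\,\Gamma_q(N),$$

*then Algorithm 1 finds an $(\varepsilon+\gamma)$-optimal policy with probability $3/4$. It makes $\tilde O((q^2+n)\sqrt n)$ queries to an $n$-oracle for $f\otimes g$.*

*(b) Let $\varepsilon\le\eta/2$ and $Q=\lceil Cq(n/\kappa)\ln(n/\kappa)\rceil$, where $C$ is an absolute constant. Suppose no $Q$-query learner with an $N$-oracle for $f$ finds an $\varepsilon$-optimal policy with probability $2/3$. If a $q$-query learner with an $n$-oracle for $f\otimes g$ finds one with probability $3/4$, then*

$$n\ge\frac{\kappa}{121}\,\Gamma_Q(N).$$

Part (a) applies when $N$ is above the sample size needed with observed rewards, and part (b) applies when $N$ is below it. Since $\Gamma_q(2N)\le2\Gamma_q(N)$, the two bounds meet at that sample size, up to the polynomial change in the query budget. The term $\gamma$ is the usual error in evaluating one policy at sample size $N$.

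To describe the algorithm, let

$$S_1=\{N\}\cup\{2^i<N:i\ge0\},\qquad S_2=\{2^i\le n:i\ge0\}.$$

For $n_1\in S_1$ and $n_2\in S_2$, fix $q$-query learners $\mathsf F_{n_1}$ and $\mathsf G_{n_2}$ that guarantee half of $m^q_{\mathcal F}(n_1)$ and $m^q_{\mathcal G}(n_2)$.

A *scale* is a number $\lambda=\pm k/\sqrt n$ with $k\in\{1,\dots,\lceil\sqrt n\rceil\}$. To run a learner for $f$ *against* $(v,\lambda)$, we answer each query $\phi$ with the oracle's answer to $\phi\otimes v$, divided by $\lambda$. Learners for $g$ are run against $(u,\lambda)$ in the same way.

> **Algorithm 1: Alternating IGL**
>
> Every run below is repeated $r=\lceil\log_2n\rceil$ times with fresh randomness.
>
> 1. Run each $\mathsf F_{n_1}$ and $\mathsf G_{n_2}$, answering all queries with $0$. Put their outputs and normalized nonzero queries into pools $\mathcal U$ and $\mathcal V$, respectively.
> 2. For $r$ rounds:
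>    - Query $u\otimes v$ for all $(u,v)\in\mathcal U\times\mathcal V$. Select the pair with the largest absolute answer.
>    - For every scale $\lambda$, run each $\mathsf F_{n_1}$ against $(v,\lambda)$ and each $\mathsf G_{n_2}$ against $(u,\lambda)$. Add the outputs to the pools.
> 3. Run the policy learner against $(v,\lambda)$ for every $v\in\mathcal V$ and every scale $\lambda$.
> 4. Query $h_\pi\otimes v$ for every resulting policy $\pi$ and every $v\in\mathcal V$. Output the policy in the pair with the largest absolute answer.

The proof of (a) uses only the correlations that the supervised learners guarantee. It therefore holds for any given learners, with their guarantees substituted in (1).

### 4.1 Why Joint Training Cannot Do Better

A low learning curve is only a statement that supervised learners fail. The next lemma turns it into a single short vector that imitates the true one.

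**Lemma 4.2 (Decoy).** *Let $\mathcal H$ be a finite subset of the unit ball. Let $b,\delta>0$, $T=\lceil b^2n\rceil$ and $Q\ge T\lceil\ln(3T)/\delta\rceil$. If $m^Q_{\mathcal H}(n)<b^2$, then there are a vector $c$ with $\|c\|\le b$ and a distribution $\sigma$ on $\mathcal H$ such that*

$$\mathbb P_{h\sim\sigma}\left(|\langle u,h-c\rangle|>3\|u\|/\sqrt n\right)\le\delta\qquad\text{for every }u.$$

Given a decoy $c$ for $\mathcal G$, a learner that observes rewards can simulate any IGL learner by pretending that $g=c$. A coarse oracle for $f$ suffices, because $c$ is short. The pretense can be exposed only by a query that is strongly correlated with $f$. The singular vectors of such a query would then beat the curve $m_{\mathcal F}$. In this way the two supervised limits combine into a limit on all joint methods.

### 4.2 When Is Grounding Free?

Two lower bounds can be read off from (1). Letting $n_1=N$ and $n_2\to\infty$ gives $\Gamma_q(N)\ge N/\min_{g}I_{\chi^2}(Y;R)$, which is the cost of the feedback noise. If $m^q_{\mathcal F}(n_1)\le1/n_1$ and $m^q_{\mathcal G}(n_2)\le1/n_2$ with $n_1\le N$, then $\Gamma_q(N)\ge n_1n_2$, which is the cost of getting started. For power-law curves there is an exact criterion, proved in Appendix C.

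**Corollary 4.3 (Power laws).** *Fix $t_1,t_2>0$. Suppose $m^q_{\mathcal G}(N)=\Omega(1)$ and, for $1\le n\le N$,*

$$m^q_{\mathcal F}(n)+\tfrac1n\asymp(n/N)^{t_1}+\tfrac1n,\qquad m^q_{\mathcal G}(n)+\tfrac1n\asymp(n/N)^{t_2}+\tfrac1n .$$

*Then $\Gamma_q(N)\asymp N^{\max\{1,t\}}$, where $t=\frac{t_1}{1+t_1}+\frac{t_2}{1+t_2}$. In particular, $\Gamma_q(N)=O(N)$ exactly when $t_1t_2\le1$.*

**Remark 4.4 (Adaptive exploration).** A query $\phi$ on data from a policy $\pi$ has the same mean as the query $K\pi(a|x)\phi$ on uniform data. The squared norm of the latter is at most $K$ times that of $\phi$ under $d_0\times\pi\times\nu$. Choosing actions adaptively therefore weakens the bound in (b) by a factor of at most $K$.

**Remark 4.5 (Approximate conditional independence).** Suppose only that $I_{\chi^2}(Y;X,A\mid R)\le p/(4n)$. By Cauchy–Schwarz and the density bound $1/p$, the mean of $\phi$ is within $\|\phi\|/(2\sqrt n)$ of its mean under Assumption 1.1. Part (a) then holds at sample size $4n$.

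## 5 Extension to Low-Degree Estimators

The errors of an SQ oracle are adversarial, while sampling errors are random. We now show that the minimum in (1) also arises without an oracle.

In this section the spaces are finite. The learner receives a $\mathrm{Poisson}(n)$ number of independent interactions. A *degree-$D$ estimator* is a function $\hat u$ of $z$ whose values are polynomials of degree at most $D$ in the counts of the pairs $(z,y)$. We assume $1+f\otimes g\ge c_0>0$. This holds if, with probability $c_0$, the feedback is replaced by an independent draw from $\nu$.

**Definition 5.1.** A random vector $h$ is *$(n,m)$-flat to order $L$* if its cumulant tensors satisfy $\|\mathrm{cum}_j(h)\|^2\le m\,n^{1-j}$ for $1\le j\le L$. The norm is the Hilbert–Schmidt norm.

Flatness is the certificate, in the method of Schramm and Wein (2022), that the supervised low-degree learning curve is $O(m)$ at sample size $n$.

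**Theorem 5.2 (Low-degree lower bound).** *Let $f$ and $g$ be independent, and let them be $(n_1,m_1)$-flat and $(n_2,m_2)$-flat to order $L=D+1$. Put $\Gamma=\min\{n_1/m_2,\ n_2/m_1,\ n_1n_2\}$. Every degree-$D$ estimator satisfies*

$$(\mathbb E\langle\hat u,f\rangle)^2\le m_1\exp\left(\frac{L^4n}{c_0\Gamma}\right)\mathbb E\|\hat u\|^2 .$$

The proof is in Appendix D. It requires no independence among the coordinates of $f$ or of $g$.

## 6 Results on an Expert-Selection Task

**The task.** Fix $K\ge3$, and let $d\ge\max\{s,20\}$. A context consists of a topic $i\in[s]$, drawn with probability $w_i$, and the advice of $d$ experts, uniform on $[K]^d$. The reward is $1$ exactly when the action follows expert $\theta(i)$.

The feedback consists of an independent style $j\in[s]$, drawn with probability $w'_j$, and $d$ independent $\mathrm{Bernoulli}(1/K)$ sensor readings. With probability $1/2$, the reading of sensor $\theta'(j)$ is overwritten by the reward. The maps $\theta,\theta':[s]\to[d]$ are unknown.

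Both weight sequences are nonincreasing and at least $1/(2s)$. With partial sums $W_i$ and $W'_j$, define

$$\Gamma^*=\max_{i,j}\ \min\left\{\frac1{w_iW'_j},\ \frac1{w'_jW_i}\right\}.$$

**Theorem 6.1.** *In this task:*

*(a) A $\mathrm{poly}(s,d)$-time algorithm finds a $1/40$-optimal policy with probability $2/3$ from $\tilde O(\Gamma^*)$ actual interactions.*

*(b) A $q$-query learner that finds such a policy with probability $3/4$ from an $n$-oracle needs $n=\Omega(\Gamma^*/\log^2(2qs))$.*

*(c) For some prior and some absolute $c_1>0$, if $n\le c_1\Gamma^*/(D+1)^8$, then every degree-$D$ estimator has $(\mathbb E\langle\hat u,f\rangle)^2\le0.9\,\mathbb E\|\hat u\|^2$. Here $\|f\|=1$.*

The proof is in Appendix E. For comparison, $\tilde O(s)$ interactions suffice when rewards are observed. By a union bound, they also suffice for exhaustive search over $(\theta,\theta')$ without rewards.

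| Weights | $\Gamma^*$ | Bottleneck |
|---|---|---|
| Uniform | $s^2$ | Finding the first correlation |
| $w_i\asymp s^{\alpha-1}i^{-\alpha}$, $w'_j\asymp s^{\beta-1}j^{-\beta}$, with $\alpha,\beta\in[0,1)$ | $\Theta(s^{\max\{1,\,2-\alpha-\beta\}})$ | None beyond supervised learning if $\alpha+\beta\ge1$ |
| $w_1=w'_1=s^{-1/4}$, the rest equal | $\Theta(s^{5/4})$ | Training starts at $n\asymp s^{1/2}$, then stalls |

In the second row, the $(i,j)$ term is of order $\min\{i,j\}/(W_iW'_j)$, which is largest on the diagonal. In the third row, the term $(1,1)$ is $s^{1/2}$, while the term $(2,2)$ has the maximal order $s^{5/4}$.

## 7 Conclusion

Two supervised learning curves determine the SQ sample complexity of IGL, and alternating training attains it. The main limitation is that Theorem 4.1(b) concerns methods that tolerate arbitrary gradient errors of the size of the sampling error. Methods that exploit the randomness of those errors can do better. For dense rank-one matrices in dimension $d$, SQ learners need order $d^2$ samples where spectral methods need order $d$ (Dudeja and Hsu, 2021). Theorem 5.2 does not rely on adversarial errors, but we have matched it only in Section 6. A general converse to it remains open, as do unknown marginals and feedback that depends strongly on the context or action.

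## References

- Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.
- Balcan, M.-F. and Blum, A. (2010). A discriminative model for semi-supervised learning. *J. ACM*.
- Berthier, R., Montanari, A., and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Information and Inference*.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Blum, A. and Mansour, Y. (2017). Efficient co-training of linear separators under weak dependence. *COLT*.
- Blum, A. and Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. *COLT*.
- Celentano, M., Montanari, A., and Wu, Y. (2020). The estimation error of general first order methods. *COLT*.
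- Dudeja, R. and Hsu, D. (2021). Statistical query lower bounds for tensor PCA. *JMLR*.
- Feldman, V. (2012). A complete characterization of statistical query learning with applications to evolvability. *JCSS*.
- Feldman, V. (2017). A general characterization of the statistical query complexity. *COLT*.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*.
- Gao, C., Ma, Z., and Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *Ann. Statist.*
- Hu, X., Farnia, F., and Leung, H.-f. (2024). An information theoretic approach to interaction-grounded learning. arXiv:2401.05015.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*.
- Laha, N. and Mukherjee, R. (2021). On support recovery with sparse CCA: Information theoretic and computational limits. arXiv:2108.06463.
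- Last, G. and Penrose, M. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields*.
- Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.*
- Montanari, A. and Wein, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv preprint.
- Rangan, S. and Fletcher, A. K. (2012). Iterative estimation of constrained rank-one matrices in noise. *ISIT*.
- Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- ten Brink, S. (2001). Convergence behavior of iteratively decoded parallel concatenated codes. *IEEE Trans. Commun.*
- Xie, T., Langford, J., Mineiro, P., and Momennejad, I. (2021). Interaction-grounded learning. *ICML*.
- Xie, T., Saran, A., Foster, D. J., Molu, L., Momennejad, I., Jiang, N., Mineiro, P., and Langford, J. (2022). Interaction-grounded learning with action-inclusive feedback. *NeurIPS*.
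- Xu, M., Wang, J., and Eldar, Y. C. (2025). Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191.
- Zhang, M., Zhang, Y., Luo, H., and Mineiro, P. (2024). Provably efficient interactive-grounded learning with personalized reward. arXiv:2405.20677.
- Zhang, M., Zhang, Y., Luo, H., and Mineiro, P. (2026). Interaction-grounded learning for contextual Markov decision processes with personalized feedback. arXiv:2602.08307.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Proof of Theorem 4.1(a): Alternation Suffices

Put $\Lambda=n/64$, so that $\Lambda\ge2\Gamma_q(N)\ge2N$. The learners $\mathsf F_{n_1}$ and $\mathsf G_{n_2}$ guarantee $a(n_1)=m^q_{\mathcal F}(n_1)/2$ and $b(n_2)=m^q_{\mathcal G}(n_2)/2$. The minimum in (1) is at most $\Lambda/2$. Hence, for $n_1\in S_1$ and $n_2\in S_2$,

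$$n_1n_2\ge\Lambda\quad\Longrightarrow\quad b(n_2)\ge n_1/\Lambda\ \text{ or }\ a(n_1)\ge n_2/\Lambda. \tag{3}$$

Let $\alpha=\max_{u\in\mathcal U}\langle u,f\rangle^2$ and $\beta=\max_{v\in\mathcal V}\langle v,g\rangle^2$. Neither decreases during the algorithm. Call the pools *ready* if $2\Lambda\beta\ge N$.

The analysis relies on at most $3r+4$ groups of $r$ repeated runs. Given the past, each run in such a group succeeds with probability at least $2/3$. Since $r\ge7$, every group contains a success except with probability at most $(3r+4)3^{-r}<1/4$. We assume this from now on.

**Step 1. A feature of one view gives an oracle for the other.** Let $v$ be a unit vector with $\lambda_0=\langle v,g\rangle\ne0$. Take the scale $\lambda$ of the same sign with $|\lambda_0|\le|\lambda|<|\lambda_0|+n^{-1/2}$.

The answer to $\phi\otimes v$ is within $\|\phi\|/\sqrt n$ of $\lambda_0\langle\phi,f\rangle$, and so within $2\|\phi\|/\sqrt n$ of $\lambda\langle\phi,f\rangle$. Running against $(v,\lambda)$ therefore supplies an $(n\langle v,g\rangle^2/4)$-oracle for $f$. The symmetric statement holds for $g$.

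**Step 2. Initialization.** Consider the $n_1$-oracle that answers $0$ whenever this is allowed and answers exactly otherwise. The all-zero run of $\mathsf F_{n_1}$ agrees with its run on this oracle unless some normalized query $u$ has $\langle u,f\rangle^2>1/n_1$. The same holds for $\mathsf G_{n_2}$. After line 1 we thus have, for all $n_1\in S_1$ and $n_2\in S_2$,

$$\alpha\ge\min\{1/n_1,a(n_1)\},\qquad\beta\ge\min\{1/n_2,b(n_2)\}.$$

Given $n_1\in S_1$, apply (3) with the power of two $n_2\in[\Lambda/n_1,2\Lambda/n_1)$, which lies in $S_2$. Its two alternatives give, respectively,

$$2\Lambda\beta\ge n_1\qquad\text{or}\qquad\alpha\ge1/n_1. \tag{4}$$

For $n_1=1$, the second alternative of (3) is impossible because $a(1)\le1/2$. Hence $2\Lambda\beta\ge1$.

If the pools are not ready, then $S_1$ contains some $n_1\in(2\Lambda\beta,4\Lambda\beta]$. For this $n_1$, (4) forces $\alpha\ge1/n_1$. Therefore

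$$\alpha\beta\ge\frac1{4\Lambda}=\frac{16}n. \tag{5}$$

**Step 3. Each round doubles $\alpha\beta$ until the pools are ready.** Suppose they are not ready at the start of a round, so that (5) holds. The selected pair satisfies

$$|\langle u,f\rangle\langle v,g\rangle|\ge\sqrt{\alpha\beta}-2/\sqrt n\ge\sqrt{\alpha\beta}/2 .$$

Thus $\langle u,f\rangle^2\ge\alpha/4$ and $\langle v,g\rangle^2\ge\beta/4$. By Step 1, suitable scales give a $4\Lambda\beta$-oracle for $f$ and a $4\Lambda\alpha$-oracle for $g$.

Choose $n_1\in S_1\cap(2\Lambda\beta,4\Lambda\beta]$ and $n_2\in S_2\cap[2\Lambda\alpha,4\Lambda\alpha)$. The latter exists because $2\Lambda\alpha\ge1/(2\beta)>\Lambda/N\ge2$ and $4\Lambda\le n$. Both $\mathsf F_{n_1}$ and $\mathsf G_{n_2}$ then receive valid oracles.

By (5), $n_1n_2\ge4\Lambda^2\alpha\beta\ge\Lambda$. By (3), either $b(n_2)\ge2\beta$ or $a(n_1)\ge2\alpha$, so $\alpha\beta$ at least doubles. Since $\alpha\beta\le1$, the pools are ready after $r$ rounds.

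**Step 4. Selecting the policy.** Now $n\beta\ge32N$. By Step 1, line 3 produces a policy of value at least $V^*-\varepsilon$. By (2), the answer to $h_\pi\otimes v$ is within $\sqrt{Kp/n}$ of $(V(\pi)-p)\langle v,g\rangle$. The output $\hat\pi$ therefore satisfies

$$\sqrt\beta\,|V(\hat\pi)-p|\ge\sqrt\beta\,(V^*-\varepsilon-p)-2\sqrt{Kp/n}.$$

With Assumption 3.1, this gives $|V(\hat\pi)-p|\ge V^*-p-\varepsilon-\gamma>p$. Since $V(\hat\pi)\ge0$, the difference $V(\hat\pi)-p$ must be positive. Hence $V(\hat\pi)\ge V^*-\varepsilon-\gamma$.

Finally, each pool has size $\tilde O(q+\sqrt n)$ and there are $O(\sqrt n)$ scales. Lines 3 and 4 dominate the cost, with $\tilde O((q^2+n)\sqrt n)$ queries. ∎

## Appendix B. Proof of Theorem 4.1(b): Alternation Is Optimal

### B.1 Proof of Lemma 4.2

Put $\tau=n^{-1/2}$, and suppose that no pair $(c,\sigma)$ has the stated property. Fix $c$ with $\|c\|\le b$. As $u$ ranges over unit vectors, there are finitely many sets $\{h\in\mathcal H:|\langle u,h-c\rangle|>3\tau\}$. Every $\sigma$ gives one of them mass above $\delta$. By the minimax theorem, there is a distribution $U_c$ on unit vectors such that

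$$\mathbb P_{u\sim U_c}(|\langle u,h-c\rangle|>3\tau)\ge\delta\qquad\text{for every }h\in\mathcal H .$$

Consider the following learner, started at $c_1=0$. In round $t=1,\dots,T$, it queries $\lceil\ln(3T)/\delta\rceil$ independent draws from $U_{c_t}$. Except with probability $1/(3T)$, some draw $u$ receives an answer more than $2\tau$ away from $\langle u,c_t\rangle$. The sign of this discrepancy gives $u_t=\pm u$ with

$$\langle u_t,h-c_t\rangle>\tau. \tag{6}$$

The learner lets $c_{t+1}$ be the projection of $c_t+\tau u_t$ onto the ball of radius $b$.

With probability at least $2/3$, all rounds succeed. For any $c$ in the ball,

$$\|c_{t+1}-c\|^2\le\|c_t-c\|^2-2\tau\langle u_t,c-c_t\rangle+\tau^2 .$$

Summing over $t$ gives $\sum_t\langle u_t,c-c_t\rangle\le(b^2+T\tau^2)/(2\tau)\le T\tau$. Together with (6), the vector $S=\sum_tu_t$ satisfies $\langle S,h\rangle>\langle S,c\rangle$ for every $c$ in the ball. Hence $\langle S,h\rangle>b\|S\|$.

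The learner outputs $S/\|S\|$ after at most $Q$ queries. This contradicts $m^Q_{\mathcal H}(n)<b^2$. ∎

### B.2 Proof of the lower bound

Let $\mathsf L$ be the IGL learner. Put $n'=121n/\kappa$, and suppose for contradiction that $\Gamma_Q(N)>n'$.

**Step 1. Choosing the bottleneck.** There are $n_1\in[1,N]$ and $n_2\ge1$ such that

$$m^Q_{\mathcal F}(n_1)<a^2:=\frac{n_2}{n'},\qquad m^Q_{\mathcal G}(n_2)<b^2:=\frac{n_1}{n'},\qquad n_1n_2>n'. \tag{7}$$

The curves are nondecreasing and at most $1$, so (7) survives replacing each $n_i$ by $\min\{n_i,2n'\}$. We may thus assume $b^2n_2\le4n'$.

For $C$ large enough, Lemma 4.2 applies to $\mathcal G$ with sample size $n_2$ and $\delta=1/(12q)$. Let $(c,\sigma)$ be the resulting decoy.

**Step 2. Simulating $\mathsf L$ with observed rewards.** We may assume the queries of $\mathsf L$ have unit norm. View a query $\phi$ as an operator $\Phi:L^2(\nu)\to L^2(\omega)$ of Hilbert–Schmidt norm $1$, so that $\langle\phi,f\otimes g\rangle=\langle f,\Phi g\rangle$.

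Given an $n_1$-oracle for $f$, run $\mathsf L$ and answer $\phi$ with the oracle's answer to $\Phi c$. Let $\pi$ be the output. Since $\|\Phi c\|\le b$, for every $g$ this answer differs from $\langle\phi,f\otimes g\rangle$ by at most

$$\frac1{\sqrt{n'}}+|\langle\Phi^*f,g-c\rangle|. \tag{8}$$

Set $B=10a/(3\sqrt\kappa)$. Let $E$ be the event that every query satisfies $\|\Phi^*f\|\le B$. We claim that, for every $f$ and every oracle,

$$\mathbb P(E\text{ holds and }\pi\text{ is not }\varepsilon\text{-optimal})\le1/3. \tag{9}$$

Draw $g\sim\sigma$ independently of the simulation. Except with probability $q\delta=1/12$, every query satisfies $|\langle\Phi^*f,g-c\rangle|\le3\|\Phi^*f\|/\sqrt{n_2}$. If $E$ also holds, then (8) is at most

$$\frac1{\sqrt{n'}}+\frac{10}{\sqrt{\kappa n'}}\le\frac1{\sqrt n}.$$

For each $g$, define an $n$-oracle for $f\otimes g$ that gives the simulated answers as long as they are allowed, and exact answers afterwards. Against this oracle, $\mathsf L$ fails with probability at most $1/4$. On the two events above, that run coincides with the simulation. Since $1/4+1/12=1/3$, this proves (9).

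**Step 3. The case $B\ge1$.** Here $E$ always holds, because $\|\Phi^*f\|\le1$. An $N$-oracle is also an $n_1$-oracle. By (9), the simulation finds an $\varepsilon$-optimal policy with probability $2/3$ from $q\le Q$ queries to an $N$-oracle for $f$. This contradicts the hypothesis of (b).

**Step 4. The case $B<1$.** Here $\sqrt\kappa>3a$. Also $B^2>10a^2$, since $\kappa\le1$. After the simulation, form a list consisting of:

- the vector $h_\pi/\|h_\pi\|$, if $h_\pi\ne0$;
- for each query $\Phi$, the left singular vectors $u_k$ whose singular values $s_k$ exceed $a$.

Since $\sum_ks_k^2=1$, the list has at most $1+q/a^2\le1+qn'$ members.

If $\pi$ is $\varepsilon$-optimal, then $V(\pi)-p\ge(V^*-p)/2$. By (2), the first member then has inner product at least $\sqrt\kappa>3a$ with $f$. If $E$ fails, then some query has

$$10a^2<\|\Phi^*f\|^2=\sum_ks_k^2\langle u_k,f\rangle^2\le a^2+\max_{k:\,s_k>a}\langle u_k,f\rangle^2,$$

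where an empty maximum is $0$. So in both cases the list contains a vector $u$ with $|\langle u,f\rangle|>3a$. By (9), this happens with probability at least $2/3$.

Query every member, and output the one with the largest absolute answer. Its absolute inner product with $f$ exceeds $3a-2/\sqrt{n_1}$. This is more than $a$, by the last inequality in (7). The learner makes at most $q+qn'+1\le Q$ queries, so $m^Q_{\mathcal F}(n_1)\ge a^2$. This contradicts (7). ∎

## Appendix C. Proof of Corollary 4.3: Power Laws

If $n_2>N$, the first term in (1) is $O(N)$. Otherwise, the minimum in (1) equals

$$\frac{n_1n_2}{\max\{1,\ n_1m^q_{\mathcal F}(n_1),\ n_2m^q_{\mathcal G}(n_2)\}}\asymp\frac{n_1n_2}k,\qquad k=\max\left\{1,\frac{n_1^{1+t_1}}{N^{t_1}},\frac{n_2^{1+t_2}}{N^{t_2}}\right\}\in[1,N].$$

For a given $k$, the product is largest at $n_i=(kN^{t_i})^{1/(1+t_i)}$, where $n_1n_2/k=N^tk^{1-t}$. The maximum over $k\in[1,N]$ is $N^{\max\{1,t\}}$. Finally, $t\le1$ is equivalent to $t_1t_2\le1$. ∎

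## Appendix D. Proof of Theorem 5.2: Low-Degree Lower Bound

**Step 1. A cumulant bound for counts.** This step is a Poisson version of the argument of Schramm and Wein (2022). Index the cells by $e=(z,y)$, with weights $\lambda_e=\omega(z)\nu(y)$, and discard cells of weight zero. Let $h=f\otimes g$.

Write the vector of counts as $M=M^0+M^1$. The coordinates of $M^0$ are independent Poisson variables with means $t_e=nc_0\lambda_e$, independent of $(f,g,M^1)$. Given $(f,g)$, the coordinates of $M^1$ are independent Poisson variables with means $x_e=n\lambda_e(1-c_0+h_e)$.

Let $P$ be a polynomial of degree at most $D$. Then $\varphi(x)=\mathbb E[P(M)\mid x]$ is a polynomial of degree at most $D$. It satisfies $\partial_e\varphi=\mathbb E[\Delta_eP(M)\mid x]$, where $\Delta_e$ is the forward difference in coordinate $e$. For any function $\xi$ of $(f,g)$,

$$\mathbb E[\xi P(M)]=\sum_{j=0}^D\frac1{j!}\sum_{e_1,\dots,e_j}\mathrm{cum}(\xi,x_{e_1},\dots,x_{e_j})\ \mathbb E[\Delta_{e_1}\cdots\Delta_{e_j}P(M)]. \tag{10}$$

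Indeed, for each monomial of $\varphi$, this is the moment–cumulant formula grouped by the block containing $\xi$.

Parseval's identity for Poisson variables (Last and Penrose, 2011) states that every polynomial $\bar P$ satisfies

$$\mathbb E\bar P(M^0)^2=\sum_{j\ge0}\frac1{j!}\sum_{e_1,\dots,e_j}t_{e_1}\cdots t_{e_j}\left(\mathbb E\,\Delta_{e_1}\cdots\Delta_{e_j}\bar P(M^0)\right)^2 .$$

Take $\bar P(M^0)=\mathbb E[P(M)\mid M^0]$. Its expected differences equal those of $P$, and $\mathbb E\bar P^2\le\mathbb EP^2$. Cumulants are multilinear, and those of order at least two are invariant under shifts. Applying Cauchy–Schwarz to (10) therefore gives

$$(\mathbb E[\xi P])^2\le\mathbb EP^2\sum_{j=0}^D\frac{(n/c_0)^j}{j!}\sum_{e_1,\dots,e_j}\lambda_{e_1}\cdots\lambda_{e_j}\,\mathrm{cum}(\xi,h_{e_1},\dots,h_{e_j})^2 .$$

Use this with $\xi=f(z)$ and $P=\hat u(z)$, and apply Cauchy–Schwarz over $z$. We obtain

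$$(\mathbb E\langle\hat u,f\rangle)^2\le\mathbb E\|\hat u\|^2\sum_{j=0}^D\frac{(n/c_0)^j}{j!}\|T_j\|^2, \tag{11}$$

where $T_j$ is the tensor with entries $\mathrm{cum}\big(f(z_0),f(z_1)g(y_1),\dots,f(z_j)g(y_j)\big)$.

**Step 2. Bounding $T_j$.** We use the formula of Leonov and Shiryaev (1959). It writes a joint cumulant of products as a sum, over those partitions of all the factors that connect the products, of the product of the cumulants of the blocks.

Blocks that mix $f$ and $g$ contribute zero, by independence. Each remaining term is given by a partition $\mathcal P$ of $\{0,\dots,j\}$ for the $f$-factors and a partition $\mathcal Q$ of $\{1,\dots,j\}$ for the $g$-factors. For each $i\ge1$, join the two blocks containing $i$. The resulting graph is connected and has $j$ edges, so

$$(|\mathcal P|-1)+|\mathcal Q|\le j.$$

The term is a tensor product of cumulant tensors of $f$ and of $g$. By flatness, its squared norm is at most

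$$m_1\frac{(m_1n_1)^{|\mathcal P|-1}(m_2n_2)^{|\mathcal Q|}}{(n_1n_2)^j}\le m_1\left(\frac{\max\{1,m_1n_1,m_2n_2\}}{n_1n_2}\right)^j=m_1\Gamma^{-j}.$$

There are at most $(j+1)!\,j!\le L^{2j}$ terms. Hence $\|T_j\|^2\le m_1(L^4/\Gamma)^j$, and (11) gives the theorem. ∎

## Appendix E. Proof of Theorem 6.1: The Expert-Selection Task

Define $e_{tk}(z)=w_t^{-1/2}\,\mathbb 1[\text{topic}=t]\,\rho(\mathbb 1[a=\text{advice of expert }k])$. Define $e'_{tk}(y)$ in the same way from the style and the reading of sensor $k$. Each family is orthonormal and centered, and

$$f=\sum_t\sqrt{w_t}\,e_{t\theta(t)},\qquad g=\frac12\sum_t\sqrt{w'_t}\,e'_{t\theta'(t)} .$$

We have $Kp=1$, $\eta=1/3$, $\kappa\ge1/9$, $c_0=1/2$ and $s\le\Gamma^*\le2s^2$.

**Step 1. Part (a).** Querying all $e_{tk}$ with an $n_1$-oracle identifies $\theta(t)$ whenever $w_t>4/n_1$. Normalizing the corresponding part of $f$ guarantees $m_1=\sum_{w_t>4/n_1}w_t$. Similarly, we can guarantee $m_2=\frac14\sum_{w'_t>16/n_2}w'_t$ for $g$. At $N=1600s$, the first learner finds the optimal policy, and $\gamma\le1/40$.

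We evaluate (1) on these guarantees. If $n_2>N$, the minimum is at most $4N=O(\Gamma^*)$. Otherwise, let $i$ be the first index with $w_i\le4/n_1$, and let $j$ be the first with $w'_j\le16/n_2$. If there is no such index, use $s$. Then

$$n_1=O(1/w_i),\quad n_2=O(1/w'_j),\quad W_i\le m_1+\frac4{n_1},\quad W'_j\le4m_2+\frac{16}{n_2}.$$

The minimum in (1) is therefore

$$\min\left\{\frac{n_1}{\max\{m_2,1/n_2\}},\frac{n_2}{\max\{m_1,1/n_1\}}\right\}=O(\Gamma^*).$$

So Theorem 4.1(a) applies with $n=O(\Gamma^*)$.

These supervised learners are nonadaptive, so Algorithm 1 asks its polynomially many queries in $O(\log n)$ batches. Each query has variance at most $K\|\phi\|^2$. Answer each batch by median-of-means on $O(Kn\log(sd))$ fresh interactions. All answers are then valid except with probability $1/12$, which proves (a).

**Step 2. A hard prior.** Terms of $\Gamma^*$ with $i>\lceil s/2\rceil$ are at most $4s$, and the term $(\lceil s/2\rceil,s)$ is at least $s/2$. Hence some term $(i,j)$ with $i\le\lceil s/2\rceil$ is at least $\Gamma^*/8$.

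Fix $\theta(t)$ for $t<i$ and $\theta'(t)$ for $t<j$. Draw all other values independently and uniformly. The random topics have total weight at least $1/4$, and

$$\|\mathbb Ef\|^2\le W_{i-1}+1/d\le\min\{2W_i,4/5\},\qquad\|\mathbb Eg\|^2\le W'_{j-1}+1/d\le2W'_j. \tag{12}$$

**Step 3. Part (b).** We may assume $n\le2s^2$. With $Q$ as in Theorem 4.1(b), put $\ell=2\ln(8(Q+1))=O(\log(2qs))$. Let $n_1=\max\{1,1/(\ell w_i)\}$ and $n_2=\max\{1,1/(\ell w'_j)\}$. For every unit vector $u$,

$$\mathbb P\left(|\langle u,f-\mathbb Ef\rangle|>n_1^{-1/2}\right)\le\frac1{4(Q+1)} .$$

For $n_1=1$ this holds because $\|f-\mathbb Ef\|\le1$. Otherwise it is Hoeffding's inequality, since the squared ranges of the independent summands total at most $4w_i$.

Run any $Q$-query learner with the answers $\langle u,\mathbb Ef\rangle$. This run is independent of $f$. With probability at least $3/4$, all its answers are allowed for an $n_1$-oracle, and an output feature $u$ has $|\langle u,f\rangle|\le\|\mathbb Ef\|+n_1^{-1/2}$. By (12), $m^Q_{\mathcal F}(n_1)=O(\ell W_i)$. In the same way, $m^Q_{\mathcal G}(n_2)=O(\ell W'_j)$. Therefore $\Gamma_Q(n_1)=\Omega(\Gamma^*/\ell^2)$.

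If the run outputs a policy, its expected accuracy on the random topics is $1/K\le1/3$. A $1/40$-optimal policy needs accuracy at least $9/10$ there. By Markov's inequality, the learner succeeds with probability at most $1/4+10/27<2/3$. Theorem 4.1(b) with $N=n_1$ now proves (b).

**Step 4. Part (c).** If $e$ is uniform on $d$ orthonormal vectors, then $\|\mathbb Ee^{\otimes k}\|^2=1/d$ for all $k\ge1$. In the formula for the $k$-th cumulant in terms of moments, the absolute coefficients sum to $\sum_{\mathcal P}(|\mathcal P|-1)!\le k^{k-1}$. Hence $\|\mathrm{cum}_k(e)\|^2\le k^{2(k-1)}/d$.

The summands of $f$ are independent and lie in orthogonal subspaces. For $2\le k\le L$, this gives

$$\|\mathrm{cum}_k(f)\|^2\le\sum_{t\ge i}w_t^k\,\frac{L^{2(k-1)}}d\le\frac{(L^2w_i)^{k-1}}d .$$

So $f$ is $\big(1/(L^2w_i),\,W_{i-1}+1/d\big)$-flat to order $L$. Likewise, $g$ is $\big(1/(L^2w'_j),\,W'_{j-1}+1/d\big)$-flat. By (12), Theorem 5.2 applies with $m_1\le4/5$ and $\Gamma\ge\Gamma^*/(16L^4)$. Its bound is at most $\frac45e^{32c_1}$, which is below $0.9$ for small $c_1$. ∎
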